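\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{mdframed}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\vol}{\mathrm{vol}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Entropy of Independent Experiments:\\ Exact Worst-Case Tails at Lattice Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Among distributions of Shannon entropy $k$ on $N$ letters, a mixture of a point mass and the uniform distribution (a \emph{spike}) is known to be extremal for exponential moments of the surprise. This identifies the worst source for the Chernoff bound (Skorski, 2017). We show that $n$ independent spikes are worst for the error probability itself, with no loss in the constant. Let $h$ be the log-ratio of the two weights of the spike.
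\begin{enumerate}
\item[(a)] Among $n$ independent, not necessarily identical, outputs of entropy $k$ each, spikes are the only maximizers of either tail of the total surprise. This holds at every threshold that their total surprise can attain and that is at least $C_0(h+\log n)$ away from the mean, subject to a cut-off for the upper tail. The constant $C_0$ is absolute, and we do not compute it. None of the three restrictions on the threshold can be dropped.
\item[(b)] For independent outputs of entropy at least $k$, in the range of the lower tail bound, we find the exact worst-case smooth min-entropy at an explicit sequence of smoothing parameters. We also find the exact worst-case guessing probability when the number of guesses is the volume of a corresponding Hamming ball.
\end{enumerate}
The proof combines a formula for \emph{complex} exponential moments of the surprise with band-limited majorants.
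\end{abstract}

\section{Introduction}

Let $X^n=(X_1,\ldots,X_n)$ consist of independent outputs over an alphabet $\mathcal X$ of size $N$. By the Asymptotic Equipartition Property, the total \emph{surprise}
\[
Z=\sum_{j=1}^n\log\frac1{P_{X_j}(X_j)}
\]
is close to the Shannon entropy $H(X^n)$ with high probability. Its lower tail controls how much min-entropy can be credited to the source, and its upper tail controls the error of compression.

The usual bounds on these tails pass through exponential moments. Even if the moments are optimized perfectly, Markov's inequality typically loses a factor of order $\sqrt n$. So the source with the largest moments need not be the one with the largest error probability. We study the error probability directly.
\begin{mdframed}
\textbf{(Problem)} Given $N$, $k$, $n$ and a threshold $s$, maximize $\Pr[Z\leqslant s]$, or $\Pr[Z\geqslant s]$, over all independent $X_1,\ldots,X_n$ of Shannon entropy $k$ each.
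\end{mdframed}

To describe the candidate optimum, fix $0<k<\log N$; logarithms are natural. A \emph{spike} has one weight $\theta\in(1/N,1)$ and $N-1$ weights $\beta=\frac{1-\theta}{N-1}$, where $\theta$ is the unique value that gives entropy $k$. The \emph{spike source} consists of $n$ independent spikes. Put
\[
h=\log\frac\theta\beta,\qquad s_m=nk-(m-n\theta)h,\qquad \sigma_0^2=n\theta(1-\theta).
\]
The total surprise of the spike source is $s_B$, where $B\sim\mathrm{Bin}(n,\theta)$ counts the heavy letters. We call $s_0,\ldots,s_n$ the \emph{lattice thresholds}.

\subsection{Related works and our results}

\subsubsection{Related works}
Holenstein and Renner~\cite{HR} bounded the probability of a deviation $n\delta$ by $\exp(-\Omega(n\delta^2/\log^2N))$. Zhao~\cite{Zhao} proved a bound of the same form. These bounds do not use $k$.

Skorski~\cite[Theorem 1]{Sko} showed that the spike maximizes $\E\exp(\alpha(k+\log P_X(X)))$ under $H(X)=k$, for all $\alpha>-1$. As an inequality between R\'enyi and Shannon entropy, this also appears in the work of Harremo\"es~\cite{Har} and of Sakai and Iwata~\cite{SI}. It bounds the tails of $Z$ by the Chernoff bound for $B$.

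For the lower tail one can do better. After rescaling, the negated surprises are at most $1$, with mean $\theta$ and variance at most $\theta(1-\theta)$ (see Lemma~\ref{lem:kernel}). Bentkus' inequality~\cite[Theorem 1.1]{Ben} then gives $\Pr[Z\leqslant s_m]\leqslant\frac{\ee^2}2\Pr[B\geqslant m]$. This argument does not apply to the upper tail, where surprises are unbounded. Exact tail comparisons are known for other classes, such as Bernoulli variables~\cite{Hoe} and, recently, nonnegative variables with constrained means~\cite{SW}.

\subsubsection{Our results and techniques in a nutshell}
We solve the Problem exactly at lattice thresholds outside a window of width $O(h+\log n)$ around the mean, up to a cut-off in the upper tail. For comparison, the standard deviation of $Z$ for the spike source is $h\sigma_0$, which grows like $\sqrt n$. The result is uniform in $N$, $k$ and $n$, so it includes high-entropy regimes. Table~\ref{tab} compares the bounds.

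\begin{table}
\centering\small
\renewcommand*{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|l|}
\hline
reference & $\Pr[Z\leqslant s_m]$ & $\Pr[Z\geqslant s_m]$ & technique\\
 & $(m>n\theta)$ & $(n/N<m<n\theta)$ & \\
\hline
from \cite{Sko} & $\ee^{-n\mathrm{KL}(m/n\|\theta)}$ & $\ee^{-n\mathrm{KL}(m/n\|\theta)}$ & real exponential moments\\
\hline
from \cite{Ben} & $\frac{\ee^2}{2}\Pr[B\geqslant m]$ & --- & truncated second moments\\
\hline
Theorem~\ref{thm} & $\Pr[B\geqslant m]$ & $\Pr[B\leqslant m]$ & complex exponential moments\\
\hline
\end{tabular}
\medskip
\caption{Bounds for independent outputs of entropy $k$; $\mathrm{KL}$ is the binary relative entropy. The last row holds in the ranges of Theorem~\ref{thm} and is attained.}
\label{tab}
\end{table}

Even for the lower tail, boundedness and variance are not enough to obtain this range. A two-point variable with mean $\theta$ and variance $\theta(1-\theta)$ can equal $\theta+\frac{\sigma_0}{2n}$ with probability $\frac{4n}{4n+1}$. A sum of $n$ copies then exceeds its mean by $\sigma_0/2$ with probability above $3/4$. Our proof therefore uses more of the entropy constraint.

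\subsubsection{Applications to random number generators}
Suppose that a generator has independent outputs, each with Shannon entropy at least $k$. Its security is measured by the smooth min-entropy~\cite{RW}
\[
H_\infty^\epsilon(X^n)=\sup\Big\{s:\ \sum_x\big(P_{X^n}(x)-\ee^{-s}\big)_+\leqslant\epsilon\Big\}.
\]
Corollary~\ref{cor}(a) gives the exact minimum of this quantity for one explicit $\epsilon$ in each lattice step of our range.

\subsubsection{Applications to extremal inequalities}
By Fano's inequality, one guess finds a letter of entropy at least $k$ with probability at most $\theta$. Corollary~\ref{cor}(b) is a sharp version for product distributions. In our range of radii, no set of the size of a Hamming ball is more likely than that ball is under the spike source.

\subsubsection{Our results in detail}
Let $\logit x=\log\frac x{1-x}$ and $b(z)=z/(1-\ee^{-z})$. For an integer $m$ with $n\theta<m<n$, put $t=\logit\frac mn-\logit\theta$ and
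\[
\rho_m=\frac{b(t)}{b(t+h)},\qquad
\vol_m=\sum_{l\geqslant m}\binom nl(N-1)^{n-l},
\]
\[
\epsilon_m=\Pr[B\geqslant m]-\vol_m\,\rho_m\ee^{-s_m}.
\]
Here $\vol_m$ is the volume of a Hamming ball of radius $n-m$.

\begin{theorem}[Exact worst-case tails]\label{thm}
There is an absolute constant $C_0$ with the following property. Let $N\geqslant2$, $0<k<\log N$, $n\geqslant1$ and
\[
d_0=C_0\Big(1+\min\Big\{\sigma_0,\frac{\log n}h\Big\}\Big).
\]
Let $X_1,\ldots,X_n$ be independent over $N$ letters, and let $m$ be an integer.
\begin{enumerate}
\item[(a)] If $H(X_j)=k$ for all $j$ and $n\theta+d_0\leqslant m\leqslant n$, then
\[\Pr[Z\leqslant s_m]\leqslant\Pr[B\geqslant m].\]
\item[(b)] If $H(X_j)=k$ for all $j$ and $\frac nN+C_0\big(1+\sqrt{n/N}\big)\leqslant m\leqslant n\theta-d_0$, then
\[\Pr[Z\geqslant s_m]\leqslant\Pr[B\leqslant m].\]
\item[(c)] If $H(X_j)\geqslant k$ for all $j$ and $n\theta+d_0\leqslant m<n$, then
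\[\sum_x\big(P_{X^n}(x)-\rho_m\ee^{-s_m}\big)_+\leqslant\epsilon_m.\]
\end{enumerate}
The spike source attains all three bounds. In (a) and (b), equality holds only if every $X_j$ is a spike.
\end{theorem}

\begin{remark}[Intuitions]
A tail probability is a Chernoff bound times a prefactor. Moving away from the spike lowers the first factor but may raise the second. We show that the gain is always smaller than the loss. The loss can be arbitrarily small, so every error term in the proof has to be proportional to it.
\end{remark}

\begin{remark}[Techniques]
After an independent exponential variable is added to the surprise, the cut criterion of Karlin and Novikoff~\cite{KN} applies. This expresses the gap between two moment generating functions as a cubic polynomial times the Laplace transform of a \emph{nonnegative} kernel. The loss at one real point then controls the gap along a whole vertical line.

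We pass from moments to tails by exponential tilting and the majorant of Graham and Vaaler~\cite{GV}. This majorant is exact at the integers, so it loses nothing for the spike source. Outputs are exchanged one at a time, as in Lindeberg's method. Band-limited bounds on distribution functions were used by Prawitz~\cite{Pra}. The majorant for part (c) is in the spirit of Littmann's constructions~\cite{Lit}.
\end{remark}

\begin{corollary}[Smooth min-entropy and guessing]\label{cor}
Let $m$ be an integer with $n\theta+d_0\leqslant m<n$. Over all independent $X_1,\ldots,X_n$ on $N$ letters with $H(X_j)\geqslant k$:
\begin{enumerate}
\item[(a)] the minimum of $H_\infty^{\epsilon_m}(X^n)$ is $s_m+\log(1/\rho_m)$;
\item[(b)] the maximum of $\Pr[X^n\in\mathcal G]$, over sets $\mathcal G$ of size at most $\vol_m$, is $\Pr[B\geqslant m]$.
\end{enumerate}
\end{corollary}

The lattice, the logarithmic window and the cut-off near $n/N$ are all needed.

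\begin{proposition}[Necessity of the restrictions]\label{prop}
\begin{enumerate}
\item[(a)] If $N\geqslant3$ and $0\leqslant m<n$, the spike source does not maximize $\Pr[Z\leqslant s]$ for any $s<s_m$ sufficiently close to $s_m$.
\item[(b)] If $N=3$, $k=\log2$ and $n$ is large, the inequality of Theorem~\ref{thm}(a) fails for some source whenever $0\leqslant nk-s_m\leqslant\frac13\log n$.
\item[(c)] Fix $N\geqslant3$, $k$ and $0<q<1/N$. For large $n$, the inequality of Theorem~\ref{thm}(b) fails for some source at $m=\lfloor qn\rfloor$.
\end{enumerate}
\end{proposition}

\subsection{Organization}
Section~\ref{sec:prelim} sets up notation and tools. Section~\ref{sec:main} proves Theorem~\ref{thm} and Corollary~\ref{cor}, and Section~\ref{sec:conc} lists what remains open. The appendices construct the majorants and prove Proposition~\ref{prop}.

\section{Preliminaries}\label{sec:prelim}

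Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ are absolute. They may change from line to line and never depend on $C_0$.

\subsection{Scores and tilting}
The \emph{score} of $X\sim p$ is $Y=h^{-1}\log(p(X)/\beta)$, and we write $M(\zeta)=\E\ee^{\zeta Y}$. A star marks quantities that belong to the spike. Thus $Y^*$ is Bernoulli with mean $\theta$, and $H(p)=k$ is equivalent to $\E Y=\theta$. For $S=\sum_jY_j$ we have $Z=s_m-h(S-m)$.

Given an integer $0<m<n$ with $m>n/N$ and $m\ne n\theta$, put
\[
q=\frac mn,\qquad\sigma^2=nq(1-q),\qquad t=\logit q-\logit\theta.
\]
Then $h+t=\logit q-\logit\frac1N>0$. We also put
\[
\tau=\min(1,|t|),\qquad\eta=\min(1,h+t),\qquad\omega=\min(\tau,\eta).
\]
The symbols $\E_t$ and $\Var_t$ refer to the tilted law, in which each $Y_j$ is reweighted by $\ee^{tY_j}/M_j(t)$. The tilted characteristic functions are
\[
\varphi_j(u)=M_j(t+\ii u)/M_j(t),\qquad\varphi^*(u)=1-q+q\ee^{\ii u}.
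\]

\subsection{Binomial estimates}
\begin{lemma}\label{lem:bin}
\begin{enumerate}
\item[(i)] $\Pr[\mathrm{Bin}(n,q)=m+l]\geqslant c/\sigma$ for integers $|l|\leqslant\sigma$.
\item[(ii)] Let $0<r<1$, $v=nr(1-r)$ and $a=|\logit q-\logit r|\leqslant1$. Then $\ee^{-1}\leqslant v/\sigma^2\leqslant\ee$ and $|m-nr|\leqslant\ee a\min(v,\sigma^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $l=0$ use Stirling's formula. For $l>0$ the ratio to the case $l=0$ is $\prod_{j=1}^l\frac{1-(j-1)/(n-m)}{1+j/m}\geqslant\frac1{2\ee}$, because $m,n-m\geqslant\sigma^2$. The case $l<0$ is symmetric.

(ii) As functions of $\logit x$, the derivative of $x$ is $x(1-x)$, and that of $\log(x(1-x))$ is $1-2x\in[-1,1]$.\qed
\end{proof}

\subsection{Band-limited majorants}
Since $1/b(z)=\int_0^1\ee^{-zy}dy$, the function $b$ is increasing and log-concave on $\mathbb R$, with $0<(\log b)'<1$. Hence $\rho=\rho_m$ lies in $(\ee^{-h},1)$. We use two test functions, the second only for $t>0$:
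\[
f_1(x)=\ee^{-tx}\mathbf 1\{tx\geqslant0\},\qquad
f_2(x)=\Big(1+\frac th\Big)\ee^{-tx}\big(1-\rho\ee^{-hx}\big)_+.
\]

\begin{lemma}\label{lem:maj}
Let $f\in\{f_1,f_2\}$. Then $0\leqslant f\leqslant\ee$ and $\sum_{l\in\mathbb Z,\,|l|\leqslant1/|t|}f(l)\geqslant c/\tau$. There is a function
\[
G(x)=\frac1{2\pi}\int_{-2\pi}^{2\pi}g(u)\ee^{\ii ux}du,\qquad g(-u)=\overline{g(u)},
\]
such that $G\geqslant f$ on $\mathbb R$, $G=f$ on $\mathbb Z$, and:
\begin{enumerate}
\item[(i)] $|g|\leqslant C/\tau$;
\item[(ii)] $g(2\pi-w)=\gamma w+O(w^2)$ for $0\leqslant w\leqslant\pi$, with some $\gamma\in[0,C]$;
\item[(iii)] if $|t|\leqslant\frac12\min(1,h)$, then $g(u)=\frac{\sgn t}{t+\ii u}+O(1/\eta)$ for $|u|\leqslant\pi$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:maj}.

\section{Main Result}\label{sec:main}

\subsection{Complex moments of the surprise under entropy constraints}

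\begin{lemma}[Nonnegative kernel]\label{lem:kernel}
Let $p$ have entropy $k$ and not be a spike. Then $Y<1$, and there is a continuous function $K\geqslant0$, not identically zero and vanishing on $[1,\infty)$, such that
\begin{equation}\label{eq:kernel}
M^*(\zeta)-M(\zeta)=\zeta^2\Big(1+\frac\zeta h\Big)\int_{\mathbb R}\ee^{\zeta y}K(y)\,dy\qquad(\Re\zeta>-h).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $\ee^{-hy}K(y)$ is nondecreasing for $y\leqslant0$, and $K$ has compact support if $p$ has full support;
\item[(ii)] $K(1-x)/x^2$ is nonincreasing for $x>0$;
\item[(iii)] if $h\leqslant1/30$, then $Y>-2$, $K=0$ on $(-\infty,-2]$, and any two values of $Y$ differ by at most $3/2$.
\end{enumerate}
\end{lemma}
For real $\zeta=\alpha h$, formula \eqref{eq:kernel} recovers \cite[Theorem 1]{Sko}. Expanding it at $0$ gives $\Var Y=\theta(1-\theta)-2\int K$.

\begin{proof}
Given the largest weight, entropy is maximal exactly when the other weights are equal, and this maximum strictly decreases in the largest weight. Hence $\beta<1/N\leqslant\max p<\theta$. So the largest score $y_1$ lies in $(0,1)$.

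Let $U=Y-\mathcal E/h$, where $\mathcal E$ is an independent standard exponential variable. Then $U$ has density $h\beta\ee^{hy}\nu(y)$, where $\nu(y)=\#\{x:p(x)>\beta\ee^{hy}\}$. For the spike, $\nu^*$ equals $N$ on $(-\infty,0)$, equals $1$ on $[0,1)$, and vanishes afterwards. Define
\[
K(y)=\E(U^*-y)_+-\E(U-y)_+=\E(y-U^*)_+-\E(y-U)_+.
\]
The two expressions agree because $\E U=\E U^*$. The function $K$ is $C^1$, and piecewise $K''=h\beta\ee^{hy}(\nu^*-\nu)$. By the first expression, $K=0$ on $[1,\infty)$ and $K>0$ on $[y_1,1)$. By the second, for $y\leqslant0$,
\begin{equation}\label{eq:left}
K(y)=h\beta\ee^{hy}\int_0^\infty r\ee^{-hr}\big(N-\nu(y-r)\big)dr\geqslant0.
\end{equation}
This gives (i), as $\nu$ is nonincreasing. On $(0,y_1)$ we have $\nu\geqslant1$, so $K$ is concave there and hence nonnegative.

For $\Re\zeta>0$ we have
\[
\int\ee^{\zeta y}\,\E(U-y)_+dy=\frac{\E\ee^{\zeta U}}{\zeta^2}=\frac{M(\zeta)}{\zeta^2(1+\zeta/h)}.
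\]
This proves \eqref{eq:kernel} for such $\zeta$. It extends analytically, because $\ee^{-hy}K(y)$ is bounded.

(ii) Let $F(x)=K(1-x)$, so $F(0)=F'(0)=0$. We need $2F-xF'\geqslant0$. The function $F''$ is positive and decreasing on $(0,1-y_1)$ and nonpositive on $(1-y_1,1)$. By (i), $F'\leqslant0$ on $[1,\infty)$. Up to the first positive zero of $F'$ we therefore have $(2F-xF')'=F'-xF''\geqslant0$. From that zero on, $F'\leqslant0\leqslant F$.

(iii) Let $\psi(r)=r\log r-r+1\geqslant0$. The sum $\sum_x\psi(p(x)/\beta)$ depends on $p$ only through $H(p)$, so it equals $\psi(\ee^h)$. Also $\psi(\ee^a)=\int_0^ay\ee^ydy$ lies between $\frac{a^2}2\ee^{-|a|}$ and $\frac{a^2}2\ee^{|a|}$. Thus $\psi(\ee^{-2h})>\psi(\ee^h)$. As $\psi$ decreases on $[0,1]$, all $N$ letters have positive weight and score $y_x>-2$. By \eqref{eq:left}, $K$ vanishes on $(-\infty,-2]$. The same bounds on $\psi$ now give $\sum_xy_x^2\leqslant\ee^{3h}\leqslant9/8$, whence $|y_x-y_{x'}|\leqslant3/2$.\qed
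\end{proof}

From now on all $X_j$ have entropy $k$, unless stated otherwise. We measure the loss in exponential moments by
\[
\lambda_j=\frac{M^*(t)}{M_j(t)}-1,\qquad\Lambda=\sum_j\lambda_j.
\]
By \eqref{eq:kernel}, $\lambda_j\geqslant0$, with equality only for a spike. Let $V_j$ have density proportional to $\ee^{ty}K_j(y)$; for a spike put $V_j=1$. Comparing \eqref{eq:kernel} at $t+\ii u$ and at $t$ gives
\begin{equation}\label{eq:r}
\begin{aligned}
r_j&:=\varphi_j-\varphi^*=\lambda_j(\varphi^*-\chi_j),\\
\chi_j(u)&:=\Big(1+\frac{\ii u}t\Big)^2\Big(1+\frac{\ii u}{h+t}\Big)\E\ee^{\ii uV_j}.
\end{aligned}
\end{equation}
Since $|t|+(h+t)\geqslant h$, we also have
\begin{equation}\label{eq:bigh}
\tau\eta\geqslant\omega/60\qquad\text{if }h>1/30.
\end{equation}

\begin{lemma}[The loss controls the characteristic function]\label{lem:char}
We have $\E|V_j|\leqslant C\tau/\omega$. For $|u|\leqslant2\pi$:
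\begin{enumerate}
\item[(i)] $|r_j(u)|\leqslant C\lambda_j(|u|/\omega+|u|^3/\omega^3)$;
\item[(ii)] $|r_j(u)|\leqslant C\lambda_j/(\tau^2\eta)$ and $|r_j(u)|+|r_j'(u)|\leqslant C\lambda_j/(\tau\eta\omega)$;
\item[(iii)] if $t\geqslant1$, then $|r_j(u)|\leqslant C\lambda_j(1/t+1-q)$;
\item[(iv)] if $h\leqslant1/30$, then $|\Var_tY_j-q(1-q)|\leqslant C\lambda_j/(\tau\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $h\leqslant1/30$, then $|V_j|\leqslant2$. Otherwise use Lemma~\ref{lem:kernel}(i): on $y\leqslant0$, the density of $V_j$ is $\ee^{(h+t)y}$ times a nondecreasing function. So $\E|V_j|\leqslant1+\frac1{h+t}\leqslant2/\eta$, and \eqref{eq:bigh} applies.

For (i), compare $\varphi^*$ and each factor of $\chi_j$ with $1$. For (ii), the cubic polynomial in $\chi_j$ and its derivative are $O(1/(\tau^2\eta))$, and the last factor has derivative at most $\E|V_j|$ in modulus.

For (iii), Lemma~\ref{lem:kernel}(ii) shows that the density of $1-V_j$ is $x^2\ee^{-tx}$ times a nonincreasing function. Hence $\E(1-V_j)\leqslant3/t$ and $|\chi_j-\ee^{\ii u}|\leqslant C/t$. Also $|\varphi^*-\ee^{\ii u}|\leqslant2(1-q)$.

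For (iv), $|V_j|\leqslant2$ gives $|\chi_j'(0)|+|\chi_j''(0)|\leqslant C/(\tau\omega)$. Differentiate \eqref{eq:r} once and twice at $0$, and use $|Y_j|\leqslant2$.\qed
\end{proof}

\subsection{Products of characteristic functions}

Fix $f\in\{f_1,f_2\}$, with $G$ and $g$ from Lemma~\ref{lem:maj}. Let $\Pi(u)=\ee^{-\ii um}\prod_j\varphi_j(u)$ and
\[
J=\E_tG(S-m)=\frac1{2\pi}\int_{-2\pi}^{2\pi}g(u)\Pi(u)\,du=J_{\rm lo}+J_{\rm hi},
\]
where $J_{\rm lo}$ is the part with $|u|\leqslant\pi$. A \emph{hybrid} is a sequence $(\phi_j)$ with $\phi_j\in\{\varphi_j,\varphi^*\}$ for each $j$.

\begin{lemma}[Gaussian decay]\label{lem:decay}
There is an absolute constant $c_1\in(0,1/4]$ such that, if
\begin{equation}\label{eq:small}
\Lambda\leqslant c_1\tau\omega\sigma^2,
\end{equation}
then every hybrid satisfies $\Psi(u):=\sum_j(1-|\phi_j(u)|^2)\geqslant c\sigma^2u^2$ for $|u|\leqslant\pi$. Consequently its product, even with one factor omitted, has modulus at most $C\ee^{-c\sigma^2u^2}$ there.
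\end{lemma}
\begin{proof}
Each summand of $\Psi$ has the form $\E_t[1-\cos u(Y-Y')]$, with $Y'$ an independent copy of $Y$. If $h\leqslant1/30$, then $|u(Y-Y')|\leqslant3\pi/2$, so the summand is at least $cu^2\Var_tY$. By Lemma~\ref{lem:char}(iv), these variances add up to at least $(1-Cc_1)\sigma^2$.

If $h>1/30$, then Lemma~\ref{lem:char}(ii) and \eqref{eq:bigh} give, for small $c_1$,
\[
\Psi(u)\geqslant4\sigma^2\sin^2(u/2)-Cc_1\sigma^2\geqslant\sigma^2\qquad(\pi/2\leqslant u\leqslant\pi).
\]
For $0<u\leqslant\pi$ take $l=\lfloor\pi/u\rfloor$, so that $lu\in[\pi/2,\pi]$. Since $1-\cos lx\leqslant l^2(1-\cos x)$, we get $\Psi(u)\geqslant\Psi(lu)/l^2\geqslant\sigma^2u^2/\pi^2$.

The last assertion follows from $|z|\leqslant\exp((|z|^2-1)/2)$.\qed
\end{proof}

The next bound is one-sided. It uses the sign of $\gamma$ and the fact that $m$ is an integer.

\begin{lemma}[High frequencies]\label{lem:high}
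Under \eqref{eq:small} we have $|J_{\rm hi}^*|\leqslant C/\sigma^2$ and
\[
J_{\rm hi}-J^*_{\rm hi}\leqslant\frac{C\Lambda}{\tau\eta\omega\sigma^3}.
\]
\end{lemma}
\begin{proof}
Put $\alpha_j=\lambda_j/(\tau\eta\omega)$, $A=\sum_j\alpha_j$ and $v=q(1-q)$, and let $0\leqslant w\leqslant\pi$. Then
\[
J_{\rm hi}=\frac1\pi\Re\int_0^\pi g(2\pi-w)\Pi(2\pi-w)\,dw.
\]
We have $|\varphi^*(w)|\leqslant1-cvw^2$ and $\ee^{\ii qw}\varphi^*(-w)=\ee^{-vw^2/2}+O(vw^3)$. As $m$ is an integer, telescoping gives
\[
\Pi^*(2\pi-w)=\big(\ee^{\ii qw}\varphi^*(-w)\big)^n=\ee^{-\sigma^2w^2/2}+O\big(\sigma^2w^3\ee^{-c\sigma^2w^2}\big).
\]
Let $I=\int_0^\pi g(2\pi-w)\Pi^*(2\pi-w)dw$. By Lemma~\ref{lem:maj}(ii),
\begin{equation}\label{eq:I}
|I|\leqslant C/\sigma^2,\qquad I=I_0+O(\sigma^{-3})\quad\text{with a real }I_0\geqslant0.
\end{equation}
This proves the first assertion.

Let $z_j=\varphi_j(2\pi)=1+r_j(2\pi)$ and $z=\prod_jz_j$. Then $|z_j|\leqslant1$ and $|z-1|\leqslant CA$. By Lemma~\ref{lem:char}(ii),
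\[
|\varphi_j(2\pi-w)-z_j\varphi^*(-w)|=|r_j(2\pi-w)-r_j(2\pi)\varphi^*(-w)|\leqslant C\alpha_jw.
\]
So both $\varphi_j(2\pi-w)$ and $z_j\varphi^*(-w)$ have modulus at most $\ee^{C\alpha_jw-cvw^2}$. Hence
\begin{align}
|\Pi(2\pi-w)|&\leqslant\ee^{CAw-c\sigma^2w^2},\label{eq:h1}\\
|\Pi(2\pi-w)-z\Pi^*(2\pi-w)|&\leqslant CAw\,\ee^{CAw-c\sigma^2w^2}.\label{eq:h2}
\end{align}

Suppose $A\leqslant\sigma$. By \eqref{eq:h2} and \eqref{eq:I},
\[
\pi(J_{\rm hi}-J_{\rm hi}^*)=\Re[(z-1)I]+O(A/\sigma^3)=I_0\Re(z-1)+O(A/\sigma^3).
\]
Since $\Re(z-1)\leqslant0$, the claim follows.

Suppose $A>\sigma$. Then $|J^*_{\rm hi}|\leqslant CA/\sigma^3$. By \eqref{eq:h1}, for a suitable $w_0=O(A/\sigma^2)$ the range $w\geqslant w_0$ contributes at most $C/\sigma^2\leqslant CA/\sigma^3$ to $|J_{\rm hi}|$. The range $w<w_0$ contributes at most $Cw_0\int_\pi^{2\pi}\xi(u)du$, where $\xi=\ee^{-\Psi/2}\geqslant|\Pi|$ and $\Psi$ belongs to $(\varphi_j)$.

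We bound this integral by Esseen's argument for concentration functions. The function $\xi$ is the characteristic function of a compound Poisson law, and $T(u)=(1-|u|/\pi)_+$ has a nonnegative Fourier transform. So, by Lemma~\ref{lem:decay},
\[
\frac12\int_\pi^{2\pi}\xi(u)du\leqslant\int T(u-\tfrac{3\pi}2)\xi(u)du\leqslant\int T(u)\xi(u)du\leqslant\frac C\sigma.
\]
Thus this range also contributes at most $CA/\sigma^3$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

\paragraph{Reductions.}
The spike source gives equality in (a) and (b). It gives equality in (c) because $\ee^{-s_{m-1}}<\rho_m\ee^{-s_m}<\ee^{-s_m}$.

In (c) we may assume $H(X_j)=k$. Indeed, mixing $P_{X_j}$ with the point mass at its mode yields a distribution of entropy $k$ that majorizes it. The left side of (c) is symmetric and convex in $P_{X_j}$, hence Schur-convex, so it does not decrease.

Assume that some $X_j$ is not a spike. We prove that the inequalities are strict. For $m=n$ this holds because $S<n$, by Lemma~\ref{lem:kernel}. Let $m<n$, so that $t$ is defined and $\Lambda>0$. Put
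\[
Q=\E\big[\ee^{t(S-m)}f(S-m)\big].
\]
For $f=f_1$ this is the left side of (a) or (b). For $f=f_2$ it is $1+t/h$ times the left side of (c). We must show $Q<Q^*$.

Let $\Gamma=\ee^{-tm}M^*(t)^n$ and $W=\prod_j(1+\lambda_j)^{-1}\leqslant(1+\Lambda)^{-1}$. Tilting and Lemma~\ref{lem:maj} give
\begin{equation}\label{eq:Q}
Q=\Gamma W\,\E_tf(S-m)\leqslant\Gamma W\min(\ee,J),\qquad Q^*=\Gamma J^*.
\end{equation}
The last equality holds because $G=f$ on $\mathbb Z$. By Lemmas~\ref{lem:bin}(i) and~\ref{lem:maj},
\begin{equation}\label{eq:Jstar}
J^*\geqslant\frac c{\tau\sigma}\qquad\text{if }|t|\sigma\geqslant1\text{ or }|t|>1.
\end{equation}
Write $d=|m-n\theta|\geqslant d_0$. We fix a large absolute constant $D$ in Case 1, and then take $C_0$ large in terms of $D$.

\medskip\noindent\underline{Case 1: $\sigma\geqslant D$ and $|t|\sigma\geqslant D$.}
We first check that $\omega\sigma\geqslant D$. This is clear unless $t<0$ and $h+t<1$. In that case we are in (b), and Lemma~\ref{lem:bin}(ii) with $r=1/N$ gives
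\[
C_0\sqrt{n/N}\leqslant m-n/N\leqslant\ee(h+t)\sigma\sqrt{n/N}.
\]
So $(h+t)\sigma\geqslant C_0/\ee\geqslant D$.

If $\Lambda\geqslant\ee/J^*$, then \eqref{eq:Q} already gives $Q<Q^*$. Otherwise $\Lambda\leqslant C\tau\sigma$ by \eqref{eq:Jstar}, so \eqref{eq:small} holds when $D$ is large. Replace $\varphi_j$ by $\varphi^*$ one index at a time. Lemmas~\ref{lem:maj}(i), \ref{lem:char}(i) and~\ref{lem:decay} give
\[
|J_{\rm lo}-J_{\rm lo}^*|\leqslant\frac{C\Lambda}\tau\int_{\mathbb R}\Big(\frac{|u|}\omega+\frac{|u|^3}{\omega^3}\Big)\ee^{-c\sigma^2u^2}du\leqslant\frac{C\Lambda}{\tau\sigma D}.
\]
By Lemma~\ref{lem:high}, $J_{\rm hi}-J_{\rm hi}^*\leqslant C\Lambda/(\tau\sigma D^2)$. For large $D$, \eqref{eq:Jstar} now yields $J\leqslant(1+\Lambda/2)J^*$. Hence $WJ<J^*$.

\medskip\noindent\underline{Case 2: $\sigma<D$.}
Here $\min(m,n-m)\leqslant2\sigma^2<2D^2$. We always have $m\geqslant C_0$, and in (b) also $n-m\geqslant C_0$. So we are in (a) or (c), and $n-m<2D^2$. Then
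\[
\ee^t\geqslant\frac{1-\theta}{1-q}\geqslant\frac d{n-m}\geqslant\frac{C_0}{2D^2},\qquad1-q\leqslant\frac{2D^2}{C_0}.
\]
For large $C_0$ we have $t>1$, so $|g|\leqslant C$ and $J^*\geqslant c/D$. Since $|\Pi-\Pi^*|\leqslant\sum_j|r_j|$, Lemma~\ref{lem:char}(iii) gives
\[
|J-J^*|\leqslant C\Lambda(1/t+1-q)\leqslant\Lambda J^*/2
\]
when $C_0$ is large. Again $WJ<J^*$.

\medskip\noindent\underline{Case 3: $\sigma\geqslant D$ and $|t|\sigma<D$.}
In this case constants may depend on $D$. As $|t|<1$, Lemma~\ref{lem:bin}(ii) shows that $\sigma$ and $\sigma_0$ are comparable, that $d\leqslant\ee|t|\sigma^2$, and that $d\leqslant\ee D\sigma_0$. For $C_0>\ee D$, the assumption $d\geqslant d_0$ therefore forces
\[
d\geqslant C_0\Big(1+\frac{\log n}h\Big).
\]
Since $n\geqslant d\geqslant C_0$, we get $\min(1,h)|t|\sigma^2\geqslant C_0/\ee$. Together with $|t|\sigma<D$, this gives $|t|\leqslant C\min(1,h)/C_0$. For large $C_0$, Lemma~\ref{lem:maj}(iii) applies, and
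\begin{equation}\label{eq:central}
\omega=\tau=|t|,\qquad\eta|t|\sigma^2\geqslant cC_0,\qquad\eta\sigma\geqslant cC_0,\qquad\E|V_j|\leqslant C.
\end{equation}

\medskip\noindent\underline{Case 3a: $\Lambda\leqslant c_1t^2\sigma^2$.}
Now \eqref{eq:small} holds. Define $a_j$ by
\[
a_jt^2=\frac{\lambda_j}{1+\lambda_j}=1-\frac{M_j(t)}{M^*(t)}.
\]
Jensen's inequality gives $M_j(t)\geqslant\ee^{t\theta}$, and Hoeffding's lemma gives $M^*(t)\leqslant\ee^{t\theta+t^2/8}$. So $a_j\leqslant1/8$ and $\lambda_j/2\leqslant a_jt^2\leqslant\lambda_j$.

By \eqref{eq:r}, $\varphi_j/(1+\lambda_j)=\varphi^*-a_jt^2\chi_j$. Telescoping gives
\begin{equation}\label{eq:tele}
J^*_{\rm lo}-WJ_{\rm lo}=\sum_j\frac{a_j}{2\pi}\int_{-\pi}^\pi t^2g\chi_j\Pi_j\,du,
\end{equation}
where $\Pi_j=\ee^{-\ii um}(\varphi^*)^{n-j}\prod_{l<j}(\varphi^*-a_lt^2\chi_l)$. We show that each integral has a positive real part.

Write $\zeta=t+\ii u$, so that $|\zeta|\leqslant(D+\sigma|u|)/\sigma$. For $|u|\leqslant\pi$, \eqref{eq:r}, \eqref{eq:central} and Lemma~\ref{lem:maj}(iii) give
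\begin{equation}\label{eq:gchi}
\begin{aligned}
t^2\chi_j&=\zeta^2\big(1+O(|u|/\eta)\big),\\
t^2g\chi_j&=\zeta\sgn t\,\big(1+O(|\zeta|/\eta+|\zeta|^2/\eta^2)\big).
\end{aligned}
\end{equation}
Let $A_j=\sum_{l<j}a_l\leqslant\sigma^2/4$ and $\mathcal N_j(u)=\exp(-\sigma^2u^2/2-A_j\zeta^2)$. On $[-\pi,\pi]$, both $|\mathcal N_j|$ and $|\Pi_j|$ are at most $C\ee^{-c\sigma^2u^2}$, the latter by Lemma~\ref{lem:decay}.

For $|u|\leqslant c\eta$ we may take logarithms factor by factor:
\begin{align*}
\log\big(\ee^{-\ii um}(\varphi^*)^{n-1}\big)&=-\sigma^2u^2/2+O(|u|+\sigma^2|u|^3),\\
\log(1-a_lt^2\chi_l/\varphi^*)&=-a_l\zeta^2+O(a_l|\zeta|^3/\eta).
\end{align*}
Thus $\log\Pi_j-\log\mathcal N_j=O((1+\sigma|u|)^3/(\eta\sigma))$. Since $|\ee^x-\ee^y|\leqslant|x-y|\max(|\ee^x|,|\ee^y|)$, we obtain
\begin{equation}\label{eq:gauss}
|\Pi_j-\mathcal N_j|\leqslant\frac C{\eta\sigma}\ee^{-c\sigma^2u^2}.
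\end{equation}
For $c\eta\leqslant|u|\leqslant\pi$, \eqref{eq:gauss} follows directly from the two Gaussian bounds.

By \eqref{eq:gchi} and \eqref{eq:gauss}, the $j$-th integral in \eqref{eq:tele} differs by $O(1/(\eta\sigma^3))$ from
\[
\sgn t\int_{\mathbb R}\zeta\,\mathcal N_j\,du
=\frac{\sqrt{2\pi}\,|t|\sigma^2}{(\sigma^2-2A_j)^{3/2}}\exp\Big(-\frac{A_jt^2\sigma^2}{\sigma^2-2A_j}\Big)\geqslant\frac{c|t|}\sigma.
\]
By \eqref{eq:central}, the error is $O(|t|/(C_0\sigma))$. For large $C_0$ we conclude that $J^*_{\rm lo}-WJ_{\rm lo}\geqslant c\Lambda/(|t|\sigma)$.

Finally, Lemma~\ref{lem:high}, the bound $1-W\leqslant\Lambda$ and \eqref{eq:central} give
\begin{align*}
WJ_{\rm hi}-J^*_{\rm hi}&=W(J_{\rm hi}-J^*_{\rm hi})-(1-W)J^*_{\rm hi}\\
&\leqslant\frac{C\Lambda}{t^2\eta\sigma^3}+\frac{C\Lambda}{\sigma^2}\leqslant\frac C{C_0}\cdot\frac\Lambda{|t|\sigma}.
\end{align*}
Hence $WJ<J^*$ for large $C_0$.

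\medskip\noindent\underline{Case 3b: $\Lambda>c_1t^2\sigma^2$.}
Here the source has lost a constant fraction of the variance. Indeed, by Jensen's inequality and \eqref{eq:central},
\[
\int K_j=\E\ee^{-tV_j}\int\ee^{ty}K_j\geqslant c\int\ee^{ty}K_j.
\]
Since $M_j(t)\geqslant\ee^{-1}$ and $1+t/h\leqslant2$, formula \eqref{eq:kernel} gives $\lambda_j\leqslant Ct^2\int K_j$. Therefore $\Var S=\sigma_0^2-2\sum_j\int K_j\leqslant(1-c)\sigma_0^2$.

Put $L=1+3h^{-1}\log n\leqslant3d/C_0$, and let $\pm$ denote the sign of $t$. It suffices to show
\begin{equation}\label{eq:goal}
\Pr[\pm(S-m)\geqslant-L]+n^{-3}<\Pr[\pm(B-m)\geqslant L].
\end{equation}
For $f_1$ this is clear. For $f_2$ use
\[
\mathbf 1\{x\geqslant L\}-n^{-3}\leqslant(1-\rho\ee^{-hx})_+\leqslant\mathbf 1\{x\geqslant-L\}.
\]

For $y\geqslant0$ we have $\Pr[Y_j<-y]\leqslant N\beta\ee^{-hy}\leqslant\ee^{-hy}$. So $S'=\sum_j\max(Y_j,-L)$ satisfies
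\[
\Pr[S'\ne S]\leqslant n^{-2},\qquad0\leqslant\E S'-n\theta\leqslant n^{-2}/h\leqslant L,
\]
and $\Var S'\leqslant\Var S$. Set
\[
z_0=\frac{d+L}{\sigma_0}\leqslant C,\qquad z=\frac{d-2L}{\sqrt{\Var S'}}\in(0,\infty].
\]
For large $C_0$ we have $z\geqslant(1+c)z_0$. Also $n^{-2}\leqslant1/\sigma_0\leqslant z_0/C_0$.

Let $\overline\Phi$ be the standard normal tail. By the Berry--Esseen theorem, the right side of \eqref{eq:goal} is at least $\overline\Phi(z_0)-Cz_0/C_0$. The centered summands of $S'$ are bounded by $2L$. So, by Chebyshev's inequality and the Berry--Esseen theorem, the left side is at most
\[
\min\big\{z^{-2},\ \overline\Phi(z)+Cz/C_0\big\}+2z_0/C_0.
\]
Note that $\overline\Phi(z_0)\geqslant c$. If $z^{-2}\leqslant\overline\Phi(z_0)/2$, the first bound proves \eqref{eq:goal} for large $C_0$. Otherwise $z\leqslant C$, so $\overline\Phi(z_0)-\overline\Phi(z)\geqslant cz$, and the second bound proves it. This completes the proof of Theorem~\ref{thm}.\qed

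\subsection{Smooth min-entropy and guessing}
\begin{proof}[of Corollary~\ref{cor}]
Let $a=\rho_m\ee^{-s_m}$. Theorem~\ref{thm}(c) says that $H^{\epsilon_m}_\infty(X^n)\geqslant\log(1/a)$. For the spike source, $\sum_x(P_{X^n}(x)-a)_+$ equals $\epsilon_m$ and strictly increases when $a$ is lowered. This proves (a). For (b),
\[
\Pr[X^n\in\mathcal G]\leqslant a|\mathcal G|+\sum_x(P_{X^n}(x)-a)_+\leqslant a\,\vol_m+\epsilon_m=\Pr[B\geqslant m].
\]
Equality holds for the spike source and the Hamming ball of radius $n-m$ around its most likely word.\qed
\end{proof}

\section{Conclusion}\label{sec:conc}
At the lattice thresholds covered by Theorem~\ref{thm}, the worst-case tails of the surprise of independent outputs of entropy $k$ are exactly binomial. Between two consecutive such thresholds, the worst case lies between the two binomial tails, but we have not determined it. We have also not computed $C_0$. A small explicit value would be needed to use the theorem numerically at a given $n$.

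\appendix

\section{Proof of Lemma~\ref{lem:maj}}\label{app:maj}

\paragraph{Bounds on $f$.}
These are immediate for $f_1$. For $f_2$, write $\rho=\ee^{-hx_0}$. By log-concavity, $x_0\leqslant(\log b)'(t)\leqslant1/t$. For $y=x+x_0\geqslant0$ we have $(1+t/h)(1-\ee^{-hy})\leqslant1+ty\leqslant\ee^{ty}$, so $f_2\leqslant\ee^{tx_0}\leqslant\ee$.

If $t\leqslant1$, the interval $[\frac1{2t},\frac1t]$ contains at least $\frac1{4t}$ integers. On it, $f_2\geqslant\ee^{-1}(1+t/h)(1-\ee^{-h/(2t)})\geqslant\frac1{2\ee}$. If $t>1$, use $b(t)\geqslant t$ and $-(1/b)'(a)=\int_0^1y\ee^{-ay}dy\geqslant c/a^2$ for $a\geqslant1$. These give
\[
f_2(0)=\Big(1+\frac th\Big)b(t)\int_t^{t+h}-(1/b)'(a)\,da\geqslant c.
\]

\paragraph{The majorants.}
For $a>0$, the Graham--Vaaler function is
\[
G_a(x)=\frac{\sin^2\pi x}{\pi^2}\Big(R_a(x)+\frac{b(a)}x\Big),\quad
R_a(x)=\sum_{l\geqslant0}\ee^{-al}\Big(\frac1{(x-l)^2}-\frac a{x-l}\Big).
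\]
It is continuous and equals $\ee^{-ax}\mathbf 1\{x\geqslant0\}$ at the integers. We have
\begin{align}
R_a(x)&=\int_0^\infty b(a+w)\ee^{xw}dw&&(x<0),\label{eq:A}\\
R_a(x)&=\frac{\pi^2\ee^{-ax}}{\sin^2\pi x}-\int_0^\infty b(a-w)\ee^{-xw}dw&&(x>-1,\ x\notin\mathbb Z).\label{eq:B}
\end{align}
Formula \eqref{eq:A} follows by expanding $b$ in a geometric series. The same expansion on both half-lines gives
\[
\int_{\mathbb R}b(w)\ee^{xw}dw=\sum_{l\in\mathbb Z}(x-l)^{-2}=\frac{\pi^2}{\sin^2\pi x}\qquad(-1<x<0).
\]
Shifting $w$ by $a$ and using \eqref{eq:A} proves \eqref{eq:B} on $(-1,0)$. Analytic continuation gives the rest.

As $b$ is increasing, \eqref{eq:A} shows $G_a(x)\geqslant0$ for $x<0$, and \eqref{eq:B} shows $G_a(x)\geqslant\ee^{-ax}$ for $x>0$. For $f_1$ we take $G(x)=G_{|t|}(x\sgn t)$.

For $f_2$ we take $G=(1+t/h)(G_t-\rho G_{t+h})$. The terms $b(a)/x$ cancel by the choice of $\rho$. By log-concavity, $b(t+w)/b(t+h+w)$ is nondecreasing in $w$, and it equals $\rho$ at $w=0$. So $G_t-\rho G_{t+h}$ is nonnegative for $x<0$ by \eqref{eq:A}, and at least $\ee^{-tx}(1-\rho\ee^{-hx})$ for $x>-1$ by \eqref{eq:B}. The last expression changes sign at $-x_0\in(-1,0)$. Hence $G\geqslant f_2$, with equality on $\mathbb Z$.

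\paragraph{The transforms.}
The functions $\frac{\sin^2\pi x}{\pi^2x^2}$ and $\frac{\sin^2\pi x}{\pi^2x}$ have the required integral form, with transforms $1-\frac{|u|}{2\pi}$ and $\frac{\sgn u}{2\pi\ii}$. With $F(z)=1/(1-\ee^{-z})$, the transform of $G_a$ is therefore
\[
g_a(u)=\Big(1-\frac{|u|}{2\pi}\Big)F(a+\ii u)+\frac{a\sgn u}{2\pi\ii}\big(F(a)-F(a+\ii u)\big).
\]
The geometric series for $F$ gives $|g_a|\leqslant C/\min(1,a)$ and $|\partial_ag_a|\leqslant C/a^2$. For $a\leqslant1$ and $|u|\leqslant\pi$ we have $F(a+\ii u)=\frac1{a+\ii u}+O(1)$, and so $g_a(u)=\frac1{a+\ii u}+O(1)$. Substitution gives
\begin{equation}\label{eq:edge}
g_a(2\pi-w)=\frac\ii{2\pi}\big(b(a-\ii w)-b(a)\big)\qquad(0\leqslant w\leqslant\pi).
\end{equation}
In this range $b''(a-\ii w)$ and $b'''(a-\ii w)$ are $O((1+a)\ee^{-a})$, and $0\leqslant b'(a)\leqslant C$. This proves (i)--(iii) for $f_1$, with $\gamma=b'(|t|)/(2\pi)$.

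For $f_2$ we have $g=(1+t/h)(g_t-\rho g_{t+h})$. In the range of (iii), $(t/h)g_t$ and $g_{t+h}$ are $O(1/\eta)$, which proves (iii). For (i) and (ii), write
\[
g=\kappa\int_t^{t+h}\tilde g_a\,da,\qquad\kappa=\Big(1+\frac th\Big)b(t),\qquad\tilde g_a=-\partial_a\frac{g_a}{b(a)}.
\]
Since $1/b(a)\leqslant1$ and $|(1/b)'(a)|\leqslant\min(1,a^{-2})$, we have $|\tilde g_a|\leqslant C/a^2$. Now (i) follows from $\kappa\int_t^{t+h}a^{-2}da=b(t)/t\leqslant2/\tau$. Taylor expansion of \eqref{eq:edge} in $w$ gives
\[
\tilde g_a(2\pi-w)=-\frac{(\log b)''(a)}{2\pi}\,w+O\Big(\frac{w^2}{(1+a)^2}\Big),
\]
where $0\leqslant-(\log b)''(a)\leqslant C(1+a)^{-2}$. So (ii) follows from $\kappa\int_t^{t+h}(1+a)^{-2}da\leqslant b(t)/(1+t)\leqslant1$.\qed

\section{Proof of Proposition~\ref{prop}}

For $N\geqslant3$ there are distributions $p$ of entropy $k$ that have full support, are not spikes, and are arbitrarily close to a spike. To get one, move a little mass between two light letters and then adjust the heavy weight. This is possible because the derivative of the entropy in the heavy weight is $-h\ne0$.

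(a) Take such a $p$, with largest weights $p_1\geqslant p_2$. As $p_1<\theta$, we have $p_2>\beta$, so these two letters have positive scores. If $p$ is close enough to the spike, then $p_1+p_2>\theta$ and all scores exceed $-1/2$. Use $p$ for one output and spikes for the others, and let $B'\sim\mathrm{Bin}(n-1,\theta)$. For all small $x>0$,
\[
\Pr[S\geqslant m+x]\geqslant\Pr[B'>m]+(p_1+p_2)\Pr[B'=m]>\Pr[B\geqslant m+x].
\]

(b) Let $\varepsilon=\frac1{2n}$. Give every output the distribution
\[
\Big((1-\varepsilon)\frac{1+a}2,\ (1-\varepsilon)\frac{1-a}2,\ \varepsilon\Big),
\]
with $a>0$ chosen so that the entropy is $\log2$. Expanding the entropy gives $a^2\sim(\log n)/n$. With probability tending to $\ee^{-1/2}>0.6$, the third letter never occurs. Given this event, $Z$ has mean $nk-(\frac12+o(1))\log n$ and variance $O(na^2)=O(\log n)$. Hence $\Pr[Z\leqslant nk-\frac13\log n]>0.6$ for large $n$. On the other hand, $\Pr[B\geqslant n\theta]\to1/2$.

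(c) The function $\log M^*(x)-qx$ has its unique minimum at $x=\logit q-\logit\theta<-h$. Take $p$ as above, so close to the spike that the convex function $\log M(x)-qx$ also attains its minimum at some $x_p<-h$. The kernel $K$ has compact support, so \eqref{eq:kernel} holds for all $\zeta$ and gives $M(x_p)>M^*(x_p)$. Thus
\[
\min_x\big(\log M(x)-qx\big)>\min_x\big(\log M^*(x)-qx\big).
\]
By Cram\'er's theorem, the two sides are the limits of $\frac1n\log\Pr[S\leqslant\lfloor qn\rfloor]$ for independent copies of $p$ and for the spike source, respectively.\qed

\end{document}
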